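# Deconvolution from two replicates at the classical rate when a smooth variance function and a cusped error density are both unknown

Claude

*Autonomous unpublished manuscript*

We study estimation of the density $f_X$ of a bounded latent variable $X$ from two replicates $W_j=X+\sigma(X)U_j$, when neither the function $\sigma$ nor the error density $f_U$ is known. We assume that $\sigma$ is bounded away from zero and infinity. We also assume that the errors are ordinary smooth of unknown order $\beta$, and that their characteristic function has an expansion in the powers $t^{-\beta},t^{-\beta-1},\dots$ with at least two nonzero terms. We show that two replicates then identify $f_X$ and $\sigma$, and also $f_U$ if its characteristic function has no zeros. The errors need not be symmetric. Suppose in addition that $\sigma$ is smooth enough, that $\beta>1/2$, and that the expansion is long enough and has a positive leading coefficient. For densities with $m$ derivatives, we then construct an estimator with mean integrated squared error of order $n^{-2m/(2m+2\beta+1)}$. It uses bounds on the model class, but not $\sigma$, $f_U$ or $\beta$. For a class of errors that includes the Laplace and variance-gamma distributions, this rate cannot be improved even if $f_U$ is known and $\sigma$ is a known constant.

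*MSC2020 subject classifications:* Primary 62G07; secondary 62G20

*Keywords:* Conditional heteroscedasticity; deconvolution; Kotlarski's lemma; minimax convergence rates; unknown error distribution

## 1. Introduction

In the classical measurement error problem with two replicates, the density $f_X$ of a variable $X$ has to be estimated from the data

$$W_{i,j}=X_i+\varepsilon_{i,j},\qquad i=1,\dots,n,\quad j=1,2,\tag{1.1}$$

where the i.i.d. errors $\varepsilon_{i,j}$ are independent of the $X_i$'s. Two facts account for much of the usefulness of this model. The first concerns ordinary smooth errors of order $\beta$, whose characteristic function decays like $|t|^{-\beta}$. With such errors, a density with $m$ derivatives can be estimated with a mean integrated squared error (MISE) of order

$$n^{-2m/(2m+2\beta+1)};\tag{1.2}$$

see [8] and [13]. The second is that the error density need not be known. By Kotlarski's lemma [10], two replicates identify it, and estimators that exploit this have been developed in [11], [6], [5] and [4].

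In many applications, notably in nutrition, the spread of the errors changes with the quantity being measured. This led [16] and [14] to take $\varepsilon_{i,j}=\sigma(X_i)U_{i,j}$ with $\sigma$ unknown, and to propose Bayesian procedures. Delaigle, Meister and Zhang [7] constructed a consistent nonparametric estimator in that model from two replicates, assuming that $X$ is bounded and that the density $f_U$ of the $U_{i,j}$'s is known and symmetric. For normal errors they showed that it attains the minimax rate $(\log n/\log\log n)^{-2m}$. For other errors they gave a risk bound in terms of moment matrices, but no rate.

This leaves open whether either of the two classical facts survives conditional heteroscedasticity. The second is the more delicate. The general identification theory for errors that depend on $X$ [9] needs a third conditionally independent measurement, together with injectivity assumptions. Accordingly, procedures that model both $\sigma$ and $f_U$ flexibly appeal to three replicates [15]. Yet surveys such as the one analysed in [7] provide only two.

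We show that both facts survive, simultaneously, for bounded $X$ and a nonparametric class of ordinary smooth errors. The class is defined by a power expansion of the characteristic function at infinity with at least two nonzero terms. Its typical members have a cusp at zero, like the Laplace density, and are smooth but of arbitrary shape elsewhere. Our first result is an analogue of Kotlarski's lemma for this class, which only requires $\sigma$ to be bounded away from zero and infinity. Our main result is that $f_X$ can be estimated at the rate (1.2) without knowing $\sigma$, $f_U$ or $\beta$. It requires a smooth $\sigma$, $\beta>1/2$, and a long enough expansion with a positive leading coefficient. Our class does not contain the normal distribution, so these results complement the normal theory of [7].

Learning features of the noise from the tails of an empirical characteristic function is an idea used by [2] and [3] in semiparametric versions of the classical model. Other recent work with unknown errors includes [12], who identifies model (1.1) through large gaps between replicates, and [18], where the error distribution depends on observed covariates. In neither does the error distribution depend on the latent variable itself.

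Section 2 presents the model and explains why existing arguments do not apply. In Section 3 we derive an inversion formula and define our estimator, whose properties are stated in Section 4. Section 5 treats the variance function, smooth functionals and further types of errors. All proofs are in the appendix.

## 2. Model and challenges

We observe

$$W_{i,j}=X_i+\sigma(X_i)U_{i,j},\qquad i=1,\dots,n,\quad j=1,2,\tag{2.1}$$

where the $X_i\sim f_X$ and the $U_{i,j}\sim f_U$ are mutually independent, and the whole of $\theta=(f_X,\sigma,f_U)$ is unknown. As in [7], $f_X$ is supported in a bounded interval, which we take to be $[-1,1]$. We drop the index $i$ for generic variables, fix the scale of $U$ by $\mathbb E(U^2)=1$, and put $\mu=\mathbb E(U)$. We write $h^{ft}(t)=\int e^{\mathrm itx}h(x)\,dx$ and $\phi_U=f_U^{ft}$, and let $\|\cdot\|$ be the norm of $L_2([-1,1])$. The characteristic function of $(W_1,W_2)$ is

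$$\Phi(s,t)=\int e^{\mathrm i(s+t)x}\phi_U\{s\sigma(x)\}\,\phi_U\{t\sigma(x)\}f_X(x)\,dx.\tag{2.2}$$

When $\sigma$ is constant, (2.2) is a product of functions of $s+t$, of $s$ and of $t$, and Kotlarski's argument separates them by taking logarithms. There is no such factorisation when $\sigma$ varies. The moment equations of [7] do not settle the matter either. By their Lemma 1, these form square invertible systems for every symmetric $f_U$ with enough moments, so they can be solved whichever $f_U$ is put into them.

We use instead the behaviour of $\Phi$ at high frequencies. Assume that, as $t\to+\infty$,

$$\phi_U(t)=a\,t^{-\beta}\{1+\gamma_\kappa t^{-\kappa}+\gamma_{\kappa+1}t^{-\kappa-1}+o(t^{-\kappa-1})\},\qquad a\neq0,\quad\gamma_\kappa\ne0,\tag{2.3}$$

where $\beta>0$, the integer $\kappa\ge1$ and the complex numbers $a$, $\gamma_\kappa$ and $\gamma_{\kappa+1}$ are all unknown. The following densities, rescaled so that $\mathbb E(U^2)=1$, satisfy (2.3) with $a>0$, and their expansions can be continued to any order.

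1. The variance-gamma densities, for which $\phi_U(t)=(1-\mathrm i\nu_1t+\nu_2t^2)^{-\beta/2}$ with $\nu_2>0$. Here $\kappa=2$ if $\nu_1=0$ and $\kappa=1$ otherwise. The case $\beta=2$ gives the symmetric and asymmetric Laplace densities.
2. Mixtures of a variance-gamma density, with positive weight, and any finite number of normal densities.
3. Every density $f_U(u)=h(|u|)$, where $h$ has integrable derivatives of all orders on $[0,\infty)$, $h'(0)<0$ and $h'''(0)\ne0$. Indeed, integration by parts gives $\phi_U(t)=-2h'(0)t^{-2}+2h'''(0)t^{-4}-\cdots$.

In the third example, $f_U$ can be multimodal, its support can be bounded or not, and $\phi_U$ can have zeros. Condition (2.3) places the singularity of $f_U$ at zero. For symmetric errors this is the mean, and for skewed errors it is the convention that fixes the location of $U$; see also Section 5.2.

## 3. Methodology for estimating $f_X$

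The cusp of $f_U$ creates a singularity of the joint density of $(W_1,W_2)$ along the diagonal, which is visible in $\Phi(s+t,-s)$ for large $s$. Put $\gamma_0=1$ and $\gamma_k=0$ for $0<k<\kappa$, and let

$$g=|a|^2\sigma^{-2\beta}f_X,\qquad G_k=(g\sigma^{-k})^{ft},\qquad R(t,s)=\{s(s+t)\}^\beta\,\Phi(s+t,-s).\tag{3.1}$$

Insert the expansion of $\phi_U$ in (2.2) and expand $(s+t)^{-j}$ in powers of $t/s$. This expands $R(t,s)$ in powers of $1/s$, to the same order as $\phi_U$, and the coefficient of $s^{-k}$ is

$$A_k(t)=\sum_{j+l+p=k}\binom{-j}{p}\gamma_j\bar\gamma_l\,t^p\,G_{j+l}(t).\tag{3.2}$$

Let $e_k=\sum_{j+l=k}\gamma_j\bar\gamma_l$, which is real. In (3.2), terms with $p\ge1$ vanish unless $j\ge\kappa$. Therefore, for $1\le k\le\kappa$,

$$A_0=g^{ft},\qquad A_k=2\operatorname{Re}(\gamma_k)\,(g\sigma^{-k})^{ft},\tag{3.3}$$

$$A_{k+1}(t)+\tfrac k2\,tA_k(t)=\big\{k\operatorname{Im}(\gamma_k)\,(g\sigma^{-k})'+e_{k+1}\,g\sigma^{-k-1}\big\}^{ft}(t),\tag{3.4}$$

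where the derivative is taken in the sense of distributions on $\mathbb R$.

If $f_U$ is symmetric, then $\gamma_\kappa$ is real. Letting $g_\kappa$ be the inverse Fourier transform of $A_\kappa$, we obtain from (3.3) that, on the set where $f_X>0$,

$$\sigma\propto|g/g_\kappa|^{1/\kappa},\qquad f_X\propto g\,|g/g_\kappa|^{2\beta/\kappa}.\tag{3.5}$$

The unknown coefficients of $\phi_U$ disappear when $f_X$ is normalised. For instance, $f_X\propto g^3/g_2^2$ throughout the third example above. For skewed errors $\gamma_\kappa$ is often purely imaginary, so that $A_\kappa=0$. Then (3.4) is a nonlinear differential equation for $\sigma$ with unknown coefficients, and we will show that it still determines $\sigma$ up to a constant factor.

Formula (3.5) is not by itself a good basis for estimation, because extracting $A_\kappa(t)$ multiplies the sampling error by at least $t^{2\beta+\kappa}$, whereas the rate (1.2) corresponds to a factor $t^\beta$. For large $t$ we use instead

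$$\Psi_j(t)=\mathbb E(W_2^je^{\mathrm itW_1})=\int e^{\mathrm itx}\phi_U\{t\sigma(x)\}\,p_j\{x,\sigma(x)\}f_X(x)\,dx,\qquad j=0,1,2,\tag{3.6}$$

where $p_0=1$, $p_1(x,y)=x+\mu y$ and $p_2(x,y)=x^2+2\mu xy+y^2$. Since $p_2-2xp_1+x^2p_0=y^2$, the functions $t^\beta\Psi_j(t)$ carry the high frequencies of $\sigma^{-\beta}f_X$ and $\sigma^{2-\beta}f_X$. The diagonal is then needed only for the low frequencies and for finitely many constants.

Our estimator fits the two sources of information together. Fix integers $m,b\ge1$, $r\ge3b+2$ and $M\ge r$, and constants $c>0$ and $d\ge1$. Let $\Theta$ be the set of all $\theta$ that satisfy the following conditions.

**(C1)** $f_X\in\mathcal F(c,m)$, the class of densities supported in $[-1,1]$ that have $m$ continuous derivatives on $(-1,1)$ and satisfy $\|f^{(m)}\|^2\le c$.

**(C2)** $\sigma\in C^r([-1,1])$, $\sigma\ge1/d$ and $\|\sigma^{(j)}\|_\infty\le d$ for $j=0,\dots,r$.

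**(C3)** $\mathbb E(U^2)=1$, $\mathbb E(U^4)\le d$ and

$$\Big|\phi_U(t)-a\,t^{-\beta}\Big(1+\sum_{k=\kappa}^{M-1}\gamma_kt^{-k}\Big)\Big|\le d\,t^{-\beta-M}\qquad\text{for all }t\ge1,$$

for some $\beta\in(1/2,b]$, $a\in[1/d,d]$, $\kappa\in\{1,\dots,b\}$ and complex $\gamma_k$'s with $|\gamma_k|\le d$ and $|\gamma_\kappa|\ge1/d$.

The class in (C1) is the one used in [7]. It allows $f_X$ to vanish on parts of $[-1,1]$ and to jump at $\pm1$.

For $N\ge1$, let $\omega_N$ be the measure on $[0,\infty)$ with density $N(N+t)^{-2}$ and additional unit masses at $0$ and $1$. For $S\ge1$, let $s_l=s_l(t)=2^lS(1+t)$, and define the seminorms

$$\mathcal D_S(\Phi)=\Big\{\sum_{l=0}^M\int|\Phi(s_l+t,-s_l)|^2\,\omega_1(dt)\Big\}^{1/2},\qquad\mathcal E_N(\Psi)=\Big\{\sum_{j=0}^2\int|\Psi_j(t)|^2\,\omega_N(dt)\Big\}^{1/2}.$$

We estimate $\Phi$ and $\Psi_j$ by

$$\hat\Phi(s,t)=\frac1n\sum_{i=1}^ne^{\mathrm i(sW_{i,1}+tW_{i,2})},\qquad\hat\Psi_j(t)=\frac1n\sum_{i=1}^nW_{i,2}^j\,e^{\mathrm itW_{i,1}}.$$

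For a candidate $\theta\in\Theta$ with order $\beta$ and transforms $\Phi_\theta$ and $\Psi_\theta$, put

$$Q_n(\theta)=\mathcal D_{S_n}(\hat\Phi-\Phi_\theta)+\mathcal E_{N_n(\beta)}(\hat\Psi-\Psi_\theta),\qquad S_n=n^{1/(2M)},\quad N_n(\beta)=n^{1/(2m+2\beta+1)}.$$

Our estimators $\hat f_X$ and $\hat\sigma$ are the first two components of any measurable $\hat\theta\in\Theta$ such that

$$Q_n(\hat\theta)\le\inf_{\theta\in\Theta}Q_n(\theta)+n^{-1/2}.\tag{3.7}$$

Such a $\hat\theta$ exists. By dominated convergence, $Q_n$ is continuous with respect to convergence of $\beta$ and locally uniform convergence of $(\Phi_\theta,\Psi_\theta)$. This topology is separable, so we can take the first element of a fixed dense sequence that satisfies (3.7).

## 4. Theoretical properties

We start with identification, for which neither $f_X$ nor $\sigma$ has to be smooth.

**Theorem 1.** *Consider all models (2.1) in which $f_X$ is supported in $[-1,1]$, $\sigma$ is measurable and bounded away from zero and infinity, $\mathbb E(U^2)=1$ and (2.3) holds. Within this class, the distribution of $(W_1,W_2)$ determines $\beta$, $\mu$ and $f_X$, and it determines $\sigma$ almost everywhere on $\{f_X>0\}$. If $\phi_U$ has no zeros, it also determines $f_U$.*

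To obtain rates we need a quantitative version of this result. For $N\ge1$, let

$$[h]_N=\Big\{\int|h^{ft}(t)|^2(1+t^2/N^2)^{-r}\,dt\Big\}^{1/2},$$

which measures $h$ at frequencies up to about $N$. For $\theta,\tilde\theta\in\Theta$ and a function $H\in C^{r+1}([-1,1]\times(0,\infty))$, let

$$\Delta_H(x)=H\{x,\sigma(x)\}f_X(x)-H\{x,\tilde\sigma(x)\}\tilde f_X(x).$$

Here and below, a tilde marks quantities computed under $\tilde\theta$. Unless stated otherwise, $C$ and $S_0$ denote positive constants that depend only on $m,b,r,M,c$ and $d$.

**Lemma 1.** *There is an $S_0$ such that the following holds for all $\theta,\tilde\theta\in\Theta$, $S\ge S_0$ and $N\ge1$. Let*

$$D_1=\mathcal D_S(\Phi-\tilde\Phi),\qquad D_2=\mathcal E_N(\Psi-\tilde\Psi),\qquad\eta=S^r(D_1+D_2+S^{-M}).$$

*Then, with $C_H$ a constant that also depends on $H$,*

*(a).* $|\beta-\tilde\beta|\le CS^{2b}(D_1+S^{-M})$;

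*(b).* $[\Delta_H]_1\le C_H\,\eta$;

*(c).* $[\Delta_H]_N\le C_H\{N^{\min(\beta,\tilde\beta)+1/2}D_2+S^r\eta\log(2N)\}$.

The first term in (c) is the one that appears in classical deconvolution with known errors. The cost of not knowing $\sigma$ and $f_U$ is confined to the second, which grows only logarithmically with $N$. This leads to our main result, in which $\mathrm{MISE}_n(\theta)=\mathbb E\|\hat f_X-f_X\|^2$.

**Theorem 2.** *Let $\hat f_X$ be the estimator at (3.7).*

*(a). For all $n\ge2$ and all $\theta\in\Theta$, with $\beta$ the order of the errors under $\theta$,*

$$\mathrm{MISE}_n(\theta)\le C\big\{n^{-2m/(2m+2\beta+1)}+n^{-1+2r/M}(\log n)^2\big\}.$$

*(b). If $M\ge(2m+3)r$, then for all $n\ge2$,*

$$\sup_{\theta\in\Theta}\ n^{2m/(2m+2\beta+1)}\,\mathrm{MISE}_n(\theta)\le C.$$

The next theorem shows that this rate is optimal, even in the much easier problem where the errors are homoscedastic and their distribution is known. It is a version for two replicates and compactly supported densities of the classical lower bound [8, 13].

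**Theorem 3.** *Let $\sigma\equiv1$ and let $f_U$ satisfy (C3). Assume that $f_U$ is bounded away from zero on $[-3,3]$ and that, for some finite $K$, $|f_U^{(j)}(u)|\le Kf_U(u)$ for $|u|\ge1$ and $j=1,\dots,b$. Then*

$$\liminf_{n\to\infty}\ n^{2m/(2m+2\beta+1)}\inf_{\check f}\sup_{f_X\in\mathcal F(c,m)}\mathbb E\|\check f-f_X\|^2>0,$$

*where the infimum is over all estimators based on the data (2.1), including those that use $\sigma$ and $f_U$.*

A variance-gamma density is proportional to $e^{\alpha_1u}|u|^{(\beta-1)/2}K_{(\beta-1)/2}(\alpha_2|u|)$, where $K_\nu$ is the modified Bessel function of the second kind. It therefore satisfies the conditions of Theorem 3 for every $\beta\in(1/2,b]$, if $d$ is large enough.

**Remark 1.** The estimator adapts to $\beta$ without a logarithmic loss. The smoothness $r$ required of $\sigma$ does not increase with $m$, and $\sigma$ may be constant, monotone or neither. We have not tried to minimise $r$ or $M$. By comparison, the risk bounds of [7] for known $f_U$ only require $\sigma$ to be bounded.

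**Remark 2.** The proof of Theorem 2 uses $\phi_U$ only through $\mu$, $\beta$, $a$ and the $\gamma_k$'s. This is why zeros of $\phi_U$ are harmless, although they are usually excluded even in model (1.1). For the same reason, we do not claim that the third component of $\hat\theta$ estimates $f_U$. We also do not address the numerical minimisation of $Q_n$.

## 5. Other extensions

### 5.1. Variance estimation and smooth functionals

The same fit provides estimators of the variance function and of quantities such as the moments of $X$.

**Theorem 4.** *Let $\hat f_X$ and $\hat\sigma$ be defined by (3.7), and let $n\ge2$ and $\theta\in\Theta$.*

*(a). If $r\ge m$ and $M\ge(2m+3)r$, then*

$$\mathbb E\int_{-1}^1\{\hat\sigma^2(x)-\sigma^2(x)\}^2f_X^2(x)\,dx\le Cn^{-2m/(2m+2\beta+1)}.$$

*(b). For every $H\in C^{r+1}([-1,1]\times(0,\infty))$,*

$$\mathbb E\Big|\int_{-1}^1H\{x,\hat\sigma(x)\}\hat f_X(x)\,dx-\mathbb EH\{X,\sigma(X)\}\Big|^2\le C_H\,n^{-1+r/M}.$$

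Part (a) gives the rate (1.2) for $\sigma^2$ on any interval where $f_X$ is bounded away from zero. The exponent in (b) approaches the parametric one as $M$ increases.

### 5.2. One-sided errors and skewed errors with mean zero

Gamma errors, including exponential errors, satisfy (2.3) with a leading coefficient of argument $\pi\beta/2$, and so are covered by Theorem 1. Theorems 2 and 4 also remain true if $a$ is replaced by $ae^{\mathrm i\pi\beta/2}$ in the display in (C3). Indeed, the first four steps of the proof of Lemma 1 involve only the modulus of the leading coefficient. The fifth needs the two leading coefficients to differ by at most $C\eta$, which follows from the corresponding bounds for $a$ and $\beta$.

For skewed errors one may prefer to assume that $\mathbb E(U)=0$ and $\mathbb E(U^2)=1$, and that (2.3) holds for $U-u_0$ with $u_0$ unknown. Suppose that $x+u_0\sigma(x)$ has a continuous positive derivative. Then (2.1) also holds with latent variable $X^*=X+u_0\sigma(X)$, errors $U^*=(U-u_0)/(1+u_0^2)^{1/2}$, and a scale function $\sigma^*$ of $X^*$. After a rescaling of the support, Theorem 1 identifies $f_{X^*}$, $\sigma^*$ and $\mathbb E(U^*)$. Since $X=X^*+\sigma^*(X^*)\mathbb E(U^*)$, it identifies $f_X$ under this convention too. We do not establish a rate in this case.

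## Appendix A: Technical arguments

### A.1. Proofs of the main results

**Proof of Theorem 1.** Let $\theta$ and $\tilde\theta$ be two models in the class with $\Phi=\tilde\Phi$. Choose $d\ge1$ such that $\sigma$ and $\tilde\sigma$ take their values in $[1/d,d]$. Since $\Phi(s,-s)\sim s^{-2\beta}\int g$ as $s\to\infty$, we have $\beta=\tilde\beta$, and so $R=\tilde R$.

Assume without loss of generality that $k:=\kappa\le\tilde\kappa$. Both error characteristic functions then have expansions up to order $k+1$, where $\tilde\gamma_k$ may be zero. For fixed $t$, as $s\to\infty$,

$$R(t,s)=\sum_{j=0}^{k+1}A_j(t)s^{-j}+o(s^{-k-1}),$$

and likewise for $\tilde R$. Thus $A_j=\tilde A_j$ for $j\le k+1$, and in particular $g=\tilde g$.

We distinguish two cases. In Case 1, $|\operatorname{Re}\gamma_k|\ge|\gamma_k|/2$, and we let $\rho$ and $\tilde\rho$ be the real parts of $\gamma_k$ and $\tilde\gamma_k$. In Case 2, this inequality fails, and we let $\rho$ and $\tilde\rho$ be their imaginary parts. In both cases $|\rho|\ge|\gamma_k|/2$. Put

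$$u=\rho\,\sigma^{-k},\qquad v=k^{-1}e_{k+1}\sigma^{-k-1},\qquad z=ug-\tilde u\tilde g.\tag{A.1}$$

Whenever $\tilde\rho/\rho>0$, also put $\lambda=(\rho/\tilde\rho)^{1/k}$ and $\bar\sigma=\lambda\tilde\sigma$, so that $\tilde u=\rho\,\bar\sigma^{-k}$. We claim that $z=0$. In Case 1 this follows from (3.3).

In Case 2, (3.4) gives $z'+vg-\tilde v\tilde g=0$. We first show that

$$v-\tilde v=q\,(u-\tilde u)+\alpha w,\tag{A.2}$$

where $\alpha$ is a real constant, $q$ is a bounded function, and $w$ is a function bounded away from zero and infinity. If $\tilde\rho/\rho\le d^{-2k}/2$, then $(u-\tilde u)/\rho\ge d^{-k}/2$, and we take $q=(v-\tilde v)/(u-\tilde u)$, $\alpha=0$ and $w=1$. Otherwise we take

$$q=\frac{e_{k+1}}{k\rho}\,P\Big(\frac1\sigma,\frac1{\bar\sigma}\Big),\qquad\alpha=\frac{e_{k+1}-\lambda^{k+1}\tilde e_{k+1}}k,\qquad w=\bar\sigma^{-k-1},$$

where $P(y_1,y_2)=(y_1^{k+1}-y_2^{k+1})/(y_1^k-y_2^k)$. After cancelling the factor $y_1-y_2$, the function $P$ is infinitely differentiable on $(0,\infty)^2$. This proves (A.2).

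Since $g=\tilde g$, we now have $z'=-qz-\alpha wg$, which is integrable. Hence $z$ has an absolutely continuous version on $\mathbb R$. It vanishes outside $[-1,1]$, and therefore at $\pm1$. With $I(x)=\exp(\int_{-1}^xq)$, we get $(Iz)'=-\alpha Iwg$. Integrating over $[-1,1]$ gives $\alpha=0$, because $\int Iwg>0$. Then $Iz$ is constant, so $z=0$.

It follows that $\tilde\rho/\rho>0$ and that $\sigma=\lambda\tilde\sigma$ almost everywhere on $\{g>0\}$. By (3.1), $f_X$ and $\tilde f_X$ are proportional, and hence equal. Comparing the two expressions for $\mathbb E(W_1)$ gives $\tilde\mu=\lambda\mu$, and comparing those for $\mathbb E(W_1^2)$ then gives $\lambda=1$. This proves the first assertion.

For the second, we use the following fact. If $\nu$ is a finite complex measure, $j\in\{0,1\}$ and $\mathbb E[\sigma^j(X)\nu^{ft}\{s\sigma(X)\}]=0$ for all $s$, then $\nu=0$. Indeed, the multiplicative convolution of $\nu$ with a nonzero positive measure on $[1/d,d]$ vanishes, so $\nu(\{0\})=0$. On each half-line, taking logarithms turns this into an ordinary convolution with a compactly supported measure. The Fourier transform of that measure has only isolated zeros, so $\nu$ vanishes on each half-line.

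Now $|\phi_U|^2$ and $\phi_U'\bar\phi_U$ are Fourier transforms of finite measures, and

$$\Phi(s,-s)=\mathbb E\,|\phi_U|^2\{s\sigma(X)\},$$

$$\partial_1\Phi(s,-s)=\mathbb E\big[\mathrm iX|\phi_U|^2\{s\sigma(X)\}+\sigma(X)(\phi_U'\bar\phi_U)\{s\sigma(X)\}\big].$$

Applying the fact twice identifies $|\phi_U|^2$ and then $\phi_U'\bar\phi_U$. If $\phi_U$ has no zeros, their ratio $\phi_U'/\phi_U$ determines $\phi_U$, as in the homoscedastic case [10, 11]. □

The proof of Lemma 1 relies on the next lemma. We call a function *regular* if its derivatives of orders $0$ to $r$ are continuous and bounded by $C$. A regular function on $[-1,1]$ has a regular extension to $\mathbb R$. Elements of $L_2([-1,1])$ are extended by zero.

**Lemma 2.** *Let $N\ge1$.*

*(a). If $A$ is regular on $\mathbb R$ and $h$ is a distribution supported in $[-1,1]$ with $[h]_1<\infty$, then $[Ah]_N\le C[h]_N$ and $|\langle h,A\rangle|\le C[h]_1$.*

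*(b). If $h\in L_2([-1,1])$, then $[h]_N\le C\|h\|$ and $[h]_1\le C[h']_1$, where $h'$ is the distributional derivative on $\mathbb R$.*

*(c). Let $\sigma_1,\sigma_2\ge1/C$ be regular, let $h_1,h_2\in L_2([-1,1])$, and let $p$ be an integer with $1\le|p|\le b+1$. Then*

$$[H(\cdot,\sigma_1)h_1-H(\cdot,\sigma_2)h_2]_N\le C_H\big([h_1-h_2]_N+[\sigma_1^ph_1-\sigma_2^ph_2]_N\big),$$

*where $C_H$ depends on $H$ only through its $C^{r+1}$ norm on a fixed compact set.*

*(d). If $h$ has $m$ square integrable derivatives on $(-1,1)$, then $\|h\|\le C([h]_N+N^{-m}\|h^{(m)}\|)$.*

**Proof.** (a). Uniformly in $N$, the norm $[\cdot]_N$ is equivalent to the dual of the norm $\sum_{j\le r}N^{-j}\|\psi^{(j)}\|_{L_2(\mathbb R)}$. By Leibniz's rule, multiplication by $A$ is bounded for the latter, which gives the first inequality. For the second, pair $h$ with the product of $A$ and a fixed smooth cut-off equal to one on $[-2,2]$.

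(b). The first inequality follows from Plancherel's identity. For the second, note that $|h^{ft}(t)|\le|(h')^{ft}(t)|$ if $|t|\ge1$. If $|t|<1$, write $h^{ft}(t)=-\langle h',\int_0^{\,\cdot}e^{\mathrm ity}dy\rangle$, which is bounded by $C[h']_1$ as in (a).

(c). Let $y_j=\sigma_j^p$ and $H^*(x,y)=H(x,y^{1/p})$, and put

$$B_1(x)=\int_0^1\partial_2H^*\{x,\tau y_1(x)+(1-\tau)y_2(x)\}\,d\tau,\qquad B_0=H(\cdot,\sigma_1)-B_1y_1.$$

Then $H(\cdot,\sigma_j)=B_0+B_1\sigma_j^p$ for both $j=1$ and $j=2$, and $B_0$ and $B_1$ have $C^r$ norms at most $C_H$. The function to be bounded equals $B_0(h_1-h_2)+B_1(\sigma_1^ph_1-\sigma_2^ph_2)$, so (a) applies.

(d). Here derivatives are taken on $(-1,1)$. Let $V=\|h\|+N^{-m}\|h^{(m)}\|$. The interpolation inequality for intermediate derivatives [1, Chapter 5] gives $N^{-1}\|h'\|\le CV$. Since $\|h\|_\infty^2\le C\|h\|(\|h\|+\|h'\|)$, we also have $N^{-1}\|h\|_\infty^2\le CV^2$. Integration by parts gives $|h^{ft}(t)|\le|t|^{-1}\{2\|h\|_\infty+|(h')^{ft}(t)|\}$. Splitting Plancherel's integral at $|t|=LN$ with $L\ge1$, we obtain

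$$2\pi\|h\|^2\le(1+L^2)^r[h]_N^2+CL^{-1}V^2.$$

The result follows by taking $L$ to be a large constant. □

Since the elements of $\mathcal F(c,m)$ integrate to one, the same interpolation inequality shows that $\|f^{(j)}\|\le C$ for all $f\in\mathcal F(c,m)$ and $j\le m$.

**Proof of Lemma 1.** We take $S_0\ge\max(3,d)$ and increase it when needed. Put $\delta=S^{2b}(D_1+S^{-M})$, so that $\eta\ge S^{b+2}\delta$. The conclusion of each step is symmetric in $\theta$ and $\tilde\theta$, so we may order them differently in different steps.

Let $t\ge0$ and $s\ge S(1+t)$. By (C3), we have $|R(t,s)|\le C$ and

$$R(t,s)=\sum_{j+l<M}\gamma_j\bar\gamma_l(s+t)^{-j}s^{-l}G_{j+l}(t)+O(s^{-M}).$$

Expand $(1+t/s)^{-j}$ up to order $M-1-j-l$. Since $1/s$ and $t/s$ are at most $1/S$, we get

$$\Big|R(t,s)-\sum_{k=0}^{M-1}A_k(t)s^{-k}\Big|\le CS^{-M}.\tag{A.3}$$

*Step 1: the order $\beta$.* Assume that $\epsilon:=2(\tilde\beta-\beta)\ge0$. We have

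$$s^\epsilon R(0,s)-\tilde R(0,s)=s^{2\tilde\beta}(\Phi-\tilde\Phi)(s,-s).$$

As $\omega_1$ has a unit mass at zero, (A.3) gives, for $s=2^lS$ and $l=0,\dots,M$,

$$\Big|\sum_{k<M}A_k(0)s^{\epsilon-k}-\sum_{k<M}\tilde A_k(0)s^{-k}\Big|\le CS^\epsilon\delta.$$

We remove the second sum by Richardson extrapolation. Let $\Pi(y)=\prod_{k=0}^{M-1}(y-2^{-k})=\sum_{l=0}^M\pi_ly^l$, so that $\sum_l\pi_l(2^lS)^p=S^p\Pi(2^p)$ for every real $p$. Combining the above differences with weights $\pi_l$ yields

$$\Big|\sum_{k<M}A_k(0)S^{-k}\Pi(2^{\epsilon-k})\Big|\le C\delta.$$

Now $A_0(0)\ge1/C$ and $\Pi(2^\epsilon)\ge\epsilon/C$. For $k\ge1$, we have $|A_k(0)|\le C$, and $|\Pi(2^{\epsilon-k})|\le C\epsilon$ because $\Pi(2^{-k})=0$. If $S_0$ is large, the left-hand side is therefore at least $\epsilon/C$, which proves (a).

*Step 2: the coefficients $A_k$.* Still assuming that $\beta\le\tilde\beta$, write

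$$R(t,s)-\tilde R(t,s)=\{s(s+t)\}^\beta(\Phi-\tilde\Phi)(s+t,-s)+\big(\{s(s+t)\}^{\beta-\tilde\beta}-1\big)\tilde R(t,s).$$

Let $\chi(t)=\max_{l\le M}|(\Phi-\tilde\Phi)(s_l+t,-s_l)|$, and recall that $s_0=S(1+t)$. By (a), at $s=s_l$ the modulus of the right-hand side is at most $C\{s_0^{2b}\chi(t)+s_0\delta\}$. By (A.3), the polynomial $\sum_{k<M}\{A_k(t)-\tilde A_k(t)\}s_0^{-k}y^k$ obeys the same bound at the fixed points $y=2^{-l}$, and hence so do its coefficients. Thus

$$|A_k(t)-\tilde A_k(t)|\le Cs_0^k\{s_0^{2b}\chi(t)+s_0\delta\},\qquad0\le k<M,\quad t\ge0.\tag{A.4}$$

We draw two consequences from (A.4), using $\int\chi^2d\omega_1\le D_1^2$. First,

$$|A_k(t)-\tilde A_k(t)|\le CS^{k-1}\eta,\qquad0\le k<M,\quad t\in\{0,1\}.\tag{A.5}$$

Second, suppose that $j\in\{0,1\}$ and $j+k\le b+1$. Since $r\ge3b+2$, the quantity $t^j(1+t)^{-r}|A_k(t)-\tilde A_k(t)|$ is at most $CS^{3b+1}(1+t)^{-1}\chi(t)+CS^{b+2}(1+t)^{-2}\delta$. Therefore

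$$\int_0^\infty t^{2j}|A_k(t)-\tilde A_k(t)|^2(1+t^2)^{-r}\,dt\le C\eta^2.\tag{A.6}$$

From now on we may assume that $\eta$ is smaller than any fixed positive constant. Otherwise (b) and (c) follow from $[\Delta_H]_N\le C\|\Delta_H\|\le C_H$.

*Step 3: low frequencies.* Assume that $k:=\kappa\le\tilde\kappa$. We use the two cases and the notation (A.1) from the proof of Theorem 1, noting that $|\rho|\ge1/(2d)$. The distributions in (3.3) and (3.4) are real, so their norms are determined by the frequencies $t\ge0$. Hence (A.6) gives $[g-\tilde g]_1\le C\eta$. We claim that also

$$[z]_1\le C\eta.\tag{A.7}$$

In Case 1 this follows from (3.3) and (A.6).

In Case 2, (3.4) and (A.6) give $[z'+vg-\tilde v\tilde g]_1\le C\eta$. Under (C2) and (C3), the functions $q$, $w$ and $I$ constructed above are regular, as is $1/I$, and $w\ge1/C$. By (A.2),

$$vg-\tilde v\tilde g=qz+\alpha wg+(\tilde v-q\tilde u)(g-\tilde g).$$

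Multiplying by $I$ and using Lemma 2(a), we obtain

$$[(Iz)'+\alpha Iwg]_1\le C\eta.$$

Pair this distribution with the constant function $1$. The derivative contributes nothing because $Iz$ is compactly supported, and $\int Iwg\ge1/C$, so $|\alpha|\le C\eta$. Consequently $[(Iz)']_1\le C\eta$, and (A.7) follows from Lemma 2(b) and (a).

By (A.7), $|\int z|\le C\eta$. As $\eta$ is small, this forces $\tilde\rho/\rho\ge1/C$. Thus $\lambda\in[1/C,C]$ and $[g\sigma^{-k}-\tilde g\bar\sigma^{-k}]_1\le C\eta$. Apply Lemma 2(c) to $(\sigma,g)$ and $(\bar\sigma,\tilde g)$, with $p=-k$ and the function $a^{-2}y^{2\beta}H(x,y)$. By (a), $\tilde\sigma^{2(\beta-\tilde\beta)}=1+O(\eta)$ uniformly, so that

$$[H(\cdot,\sigma)f_X-\zeta H(\cdot,\bar\sigma)\tilde f_X]_1\le C_H\eta,\qquad\zeta=\lambda^{2\beta}\tilde a^2/a^2.\tag{A.8}$$

Taking $H=1$ and integrating gives $|\zeta-1|\le C\eta$. Hence (A.8) also holds with $\zeta$ replaced by $1$.

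It remains to determine $\lambda$. We have $|\Psi_j(0)-\tilde\Psi_j(0)|\le D_2\le\eta$. Write $\tilde\sigma=\bar\sigma/\lambda$ in (3.6) and use (A.8). For $j=1$ and $j=2$ respectively, this gives

$$(\mu-\tilde\mu/\lambda)\int\sigma f_X=O(\eta),\qquad2(\mu-\tilde\mu/\lambda)\int x\sigma f_X+(1-\lambda^{-2})\int\sigma^2f_X=O(\eta).$$

Since $a$ and $\tilde a$ are positive, we conclude that

$$|\lambda-1|+|\mu-\tilde\mu|+|a-\tilde a|\le C\eta.\tag{A.9}$$

Replacing $\bar\sigma$ by $\tilde\sigma$ in (A.8) now costs at most $C_H\eta$, which proves (b).

*Step 4: the coefficients $\gamma_k$.* We show that

$$|\gamma_k-\tilde\gamma_k|\le CS^k\eta,\qquad1\le k<M.\tag{A.10}$$

Let $t\in\{0,1\}$. By (a), (b) and (A.9), $|G_k(t)-\tilde G_k(t)|\le C\eta$. Moreover, $|G_k(t)|\ge\cos(1)\,G_k(0)\ge1/C$. Since $A_k(0)=e_kG_k(0)$, (A.5) gives $|e_k-\tilde e_k|\le CS^{k-1}\eta$ for $1\le k<M$. Next, by (3.2),

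$$A_{k+1}(1)=e_{k+1}G_{k+1}(1)-k\gamma_kG_k(1)+P_k,$$

where $P_k$ is a fixed polynomial in the $G_j(1)$'s, in $\gamma_1,\dots,\gamma_{k-1}$ and in their conjugates. Using (A.5), we obtain (A.10) for $k\le M-2$ by induction. For $k=M-1$ it holds because $S^{M-1}\eta\ge1$.

*Step 5: high frequencies.* Assume again that $\beta\le\tilde\beta$. Let $\Delta_{j,k}$ denote $\Delta_H$ for $H(x,y)=p_j(x,y)y^{-\beta-k}$, and put $Z=\sum_{j=0}^2[\Delta_{j,0}]_N$, which is finite. We have

$$\sigma^{-\beta}f_X-\tilde\sigma^{-\beta}\tilde f_X=\Delta_{0,0},\qquad\sigma^{2-\beta}f_X-\tilde\sigma^{2-\beta}\tilde f_X=\Delta_{2,0}-2x\Delta_{1,0}+x^2\Delta_{0,0}.$$

Lemma 2(a) and (c), with $p=2$, therefore give

$$[\Delta_H]_N\le C_HZ.\tag{A.11}$$

In particular, $[\Delta_{j,k}]_N\le CZ$ for all $j\le2$ and $k<M$. It suffices to bound $Z$.

For $t\ge S$, (3.6) and (C3) give

$$t^\beta\tilde\Psi_j(t)=\sum_{k<M}t^{\beta-\tilde\beta}\,\tilde a\tilde\gamma_kt^{-k}\,\{\tilde p_j(\cdot,\tilde\sigma)\tilde\sigma^{-\tilde\beta-k}\tilde f_X\}^{ft}(t)+O(t^{-M}),$$

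and the same formula holds without tildes. By (a), (A.9) and (A.10),

$$|t^{\beta-\tilde\beta}\tilde a\tilde\gamma_kt^{-k}-a\gamma_kt^{-k}|\le C\eta\log t,$$

since $t^{-k}$ cancels the factor $S^k$ in (A.10). Also, $\tilde p_j(\cdot,\tilde\sigma)\tilde\sigma^{-\tilde\beta-k}$ differs uniformly from $p_j(\cdot,\tilde\sigma)\tilde\sigma^{-\beta-k}$ by at most $C\eta$. It follows that

$$a\Delta_{j,0}^{ft}(t)=t^\beta\{\Psi_j(t)-\tilde\Psi_j(t)\}-a\sum_{k=1}^{M-1}\gamma_kt^{-k}\Delta_{j,k}^{ft}(t)+\mathcal R_j(t),\qquad t\ge S,\tag{A.12}$$

with a remainder that satisfies

$$\int_S^\infty|\mathcal R_j(t)|^2(1+t^2/N^2)^{-r}\,dt\le C\{\eta\log(2N)\}^2.$$

Here we used Plancherel's identity together with the bounds $\|\tilde f_X\|\le C$, $S^{1/2-M}\le\eta$ and $(1+t^2/N^2)^{-r/2}\log t\le C\log(2N)$.

For the first term on the right of (A.12), note that

$$t^{2\beta}(1+t^2/N^2)^{-r}\le2N^{2\beta+1}\cdot N(N+t)^{-2}.$$

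This term thus contributes at most $CN^{\beta+1/2}D_2$ to $Z$. By (A.11), the second term contributes at most $CZ/S$. By (b), the frequencies $|t|<S$ contribute at most $(1+S^2)^{r/2}\sum_j[\Delta_{j,0}]_1\le CS^r\eta$. Altogether,

$$Z\le C\{N^{\beta+1/2}D_2+Z/S+\eta\log(2N)+S^r\eta\}.$$

If $S_0$ is large, the term $CZ/S$ can be moved to the left-hand side. Then (c) follows from (A.11). □

**Proof of Theorem 2.** (a). Since $\|\hat f_X-f_X\|\le C$, we may assume that $S:=S_n\ge S_0$. Let $\theta$ be the true parameter, and put $N=N_n(\beta)$ and $\xi=Q_n(\theta)+n^{-1/2}$. The estimators $\hat\Phi$ and $\hat\Psi_j$ are unbiased, with variances at most $C/n$ because $\mathbb E(W_2^4)\le C$. Each $\omega_N$ has total mass $3$, so

$$\mathbb E(\xi^2)\le C/n.\tag{A.13}$$

We apply Lemma 1 with $\tilde\theta=\hat\theta$. By (3.7), $Q_n(\hat\theta)\le\xi$, so $D_1\le2\xi$. Also $S^{-M}=n^{-1/2}\le\xi$. Lemma 1(a) then gives $|\hat\beta-\beta|\le CS^{2b}\xi$.

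On the event $\mathcal A=\{S^{2b}\xi\log n\le1\}$, it follows that $N_n(\hat\beta)/N\in[1/C,C]$. Hence $\omega_N\le C\omega_{N_n(\hat\beta)}$, and the triangle inequality gives $D_2\le C\xi$ and $\eta\le CS^r\xi$. Lemma 1(b) and (c) yield

$$[\Delta_H]_1\le C_HS^r\xi,\qquad[\Delta_H]_N\le C_H(N^{\beta+1/2}+S^{2r}\log n)\,\xi.\tag{A.14}$$

Outside $\mathcal A$ we have $1\le S^{2b}\xi\log n\le CS^r\xi$. The left-hand sides in (A.14) are at most $C_H$, so (A.14) holds there too.

Take $H=1$. By Lemma 2(d), (A.13) and (A.14),

$$\mathrm{MISE}_n(\theta)\le C\{N^{-2m}+n^{-1}N^{2\beta+1}+n^{-1}S^{4r}(\log n)^2\},$$

which is the stated bound.

(b). If $M\ge(2m+3)r$ and $\beta>1/2$, then

$$\frac{2r}M\le\frac2{2m+3}<\frac1{m+1}<\frac{2\beta+1}{2m+2\beta+1}.$$

The second term in (a) is therefore at most a constant times the first, uniformly in $\beta$. □

### A.2. Proof of Theorem 4

(a). Take $H(x,y)=y^2$ in (A.14), so that $\Delta_H=\sigma^2f_X-\hat\sigma^2\hat f_X$. Since $r\ge m$, Leibniz's rule gives $\|\Delta_H^{(m)}\|\le C$. The last part of the proof of Theorem 2 then shows that $\mathbb E\|\Delta_H\|^2\le Cn^{-2m/(2m+2\beta+1)}$. The result follows from Theorem 2(b), the bound $\hat\sigma\le d$ and the identity

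$$(\sigma^2-\hat\sigma^2)f_X=\Delta_H+\hat\sigma^2(\hat f_X-f_X).$$

(b). By Lemma 2(a) and (A.14), $|\int\Delta_H|\le C_HS_n^r\xi$. It remains to use (A.13) and $S_n^{2r}=n^{r/M}$. □

### A.3. Optimality of the rate: proof of Theorem 3

We use the usual hypercube construction. In this section, constants may depend on $f_U$.

Let $\psi$ be the $b$th derivative of a nonzero, infinitely differentiable real function supported in $[0,1]$. Let $J=\lceil n^{1/(2m+2\beta+1)}\rceil$ and $h=1/(2J)$, and put $\psi_j(x)=\psi\{(x+1/4)/h-j+1\}$ for $j=1,\dots,J$. These functions have non-overlapping supports in $[-1/4,1/4]$. For $\tau\in\{0,1\}^J$, define

$$f_\tau=\tfrac12\,1_{[-1,1]}+c_0h^m\sum_{j=1}^J\tau_j\psi_j.$$

If $c_0>0$ is small enough, then $f_\tau\in\mathcal F(c,m)$ and $f_\tau\ge1/4$ on $[-1,1]$, for all $\tau$ and $n$.

Write $\|\varphi\|_{-\beta}^2=\int|\varphi^{ft}(t)|^2(1+t^2)^{-\beta}dt$. Since $|\psi^{ft}(t)|\le C|t|^b$ and $\beta\le b$, a change of variable gives

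$$\|\psi_j\|_{-\beta}^2\le Ch^{2\beta+1}.\tag{A.15}$$

Let $F_\tau$ be the density of $(W_1,W_2)$ when $f_X=f_\tau$. Changing $\tau_j$ changes $F_\tau$ by $\pm c_0h^mq_j$, where

$$q_j(w_1,w_2)=\int\psi_j(x)f_U(w_1-x)f_U(w_2-x)\,dx.$$

Put $\Lambda(w)=1$ for $|w|\le2$ and $\Lambda(w)=f_U(w)$ for $|w|>2$. The assumptions imply that $\log f_U$ is Lipschitz on each of the half-lines $u\ge1$ and $u\le-1$. Hence $f_U(w-x)\ge\Lambda(w)/C$ for all $w$ and all $|x|\le1$, and so $F_\tau(w_1,w_2)\ge\Lambda(w_1)\Lambda(w_2)/C$. Moreover, for $|w|>2$, the functions $k_w(x)=f_U(w-x)/f_U(w)$ are bounded in $C^b([-1,1])$ uniformly in $w$. We bound $\iint q_j^2/F_\tau$ on three regions.

First suppose that $|w_1|,|w_2|\le2$. Since $|\phi_U(t)|\le C(1+|t|)^{-\beta}$ and $2\beta>1$, we have

$$\int|\phi_U(s)\phi_U(t-s)|^2ds\le C(1+t^2)^{-\beta}.$$

By Plancherel's identity, this region contributes at most $C\iint q_j^2\le C\|\psi_j\|_{-\beta}^2$.

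Next suppose that $|w_1|\le2<|w_2|$; the opposite case is symmetric. Here

$$q_j(w_1,w_2)=f_U(w_2)\{(\psi_jk_{w_2})*f_U\}(w_1).$$

Multiplication by a function with $b$ bounded derivatives is bounded for $\|\cdot\|_{-\beta}$. This follows from Leibniz's rule and duality at the orders $0$ and $b$, and by interpolation in between. Hence $\int q_j^2\,dw_1\le Cf_U^2(w_2)\|\psi_j\|_{-\beta}^2$, and this region contributes at most $C\|\psi_j\|_{-\beta}^2$.

Finally, if $|w_1|,|w_2|>2$, then by duality

$$|q_j(w_1,w_2)|=f_U(w_1)f_U(w_2)\Big|\int\psi_jk_{w_1}k_{w_2}\Big|\le Cf_U(w_1)f_U(w_2)\|\psi_j\|_{-\beta},$$

and the same bound follows.

By (A.15), whenever $\tau$ and $\tau'$ differ in one coordinate, the $\chi^2$ divergence between $F_\tau$ and $F_{\tau'}$ is at most $Ch^{2m+2\beta+1}\le C/n$. The divergence between their $n$-fold products is then bounded. By Assouad's lemma [17, Theorem 2.12], every estimator of $\tau$ has maximal expected Hamming error at least $J/C$. Since $\|f_\tau-f_{\tau'}\|^2$ equals $c_0^2h^{2m+1}\|\psi\|^2$ times the Hamming distance between $\tau$ and $\tau'$, every estimator $\check f$ satisfies

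$$\max_\tau\mathbb E\|\check f-f_\tau\|^2\ge Jh^{2m+1}/C\ge n^{-2m/(2m+2\beta+1)}/C.\qquad\square$$
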